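# Discontinuous quasiperiodic components and the regularity of Koopman eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods with many delays extract the quasiperiodic component of an observable, that is, its projection onto the closed span of the Koopman eigenfunctions. Das and Giannakis left open whether this component is continuous whenever the observable and the eigenfunctions are. We show that it need not be, and find the exact threshold for conservative flows. For an ergodic $C^1$ flow on a closed connected manifold, with an invariant density bounded away from zero, Lipschitz eigenfunctions force the component of every continuous observable to be continuous. For each modulus of continuity $\varpi$ with $r=o(\varpi(r))$, we construct a real-analytic, volume-preserving, uniquely ergodic flow on the 3-torus whose eigenfunctions have that modulus, and for which *every* nonconstant Lipschitz observable has a discontinuous component. The flow has mixed spectrum, yet the projection preserves the supremum norm of every real continuous function. The construction also shows that the $o(1/j)$ eigenvalue decay of the infinite-delay Gaussian Markov operator cannot be improved.

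## 1. Introduction

Many measured signals combine persistent oscillations with irregular fluctuations. Since the oscillations can be forecast indefinitely, one would like to isolate them. For an ergodic system there is a canonical way to do so. One projects the observable $F$ onto the closed span $\mathcal D$ of the eigenfunctions of the Koopman operator [2]. The resulting function $F_{\mathcal D}$ is the mean of $F$ given the phases of all the oscillations.

Das and Giannakis [1] showed that kernel integral operators built from delay coordinates converge, as the number of delays grows, to an operator with range in $\mathcal D$; see also [3]. This is an $L^2$ result. To evaluate a forecast at an imperfectly known state, one also needs continuity. Assumption 3 of [1] therefore requires both the eigenfunctions and $F_{\mathcal D}$ to be continuous. The authors remark that they know no example with continuous $F$ and continuous eigenfunctions in which the second requirement fails.

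Positive results are available when there is additional geometric structure. If generating eigenfunctions form a $C^1$ submersion onto a torus, the situation studied by Das [4], and the invariant measure has a continuous density, then integration along the fibres gives continuity of $F_{\mathcal D}$. Butterley and Melbourne [5] prove regularity of conditional measures along contracting fibres.

In the other direction, Downarowicz and Glasner [6] and Haupt and Jäger [7] constructed strictly ergodic systems with continuous eigenfunctions whose conditional measures depend discontinuously on the phase. The smooth examples of [7] are the closest precedent for our work. They do not settle the question, because $F_{\mathcal D}$ is there either $F$ itself or its average over a finite group of deck transformations, and so is continuous on the state space. Their invariant measures are also singular.

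Our main contribution is to show that, for conservative flows, the dividing line is Lipschitz regularity of the eigenfunctions. With Lipschitz eigenfunctions, $F_{\mathcal D}$ is always continuous. Below that regularity, the conclusion can fail for all nonconstant smooth observables at once, even for an analytic, uniquely ergodic flow.

The construction uses the conjugation method of Anosov and Katok [8], in the Baire category form of Fathi and Herman [9]. Entire shears are a standard means of making this method analytic on tori [10, 11]. We also use a category argument for continuous spectrum in the manner of Halmos [12], and the classical flatness of the Fourier coefficients of quadratic phases [13]. The positive result combines ergodicity with an integration by parts familiar from the slicing of currents [14].

## 2. Assumptions and statement of main results

We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(s)=e^{2\pi i s}$. Inner products are conjugate-linear in the first argument. Our standing assumption is that of [1].

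**Assumption 1.** $\Phi^t$ is a continuous flow on a manifold $M$, preserving a Borel probability measure $\mu$ with compact support $X$. The map $\Phi^{\Delta t}$ is ergodic for a fixed $\Delta t>0$.

By a conservative flow we mean one that also satisfies the following.

**Assumption 2.** $M$ is a closed, connected, smooth Riemannian manifold, each $\Phi^t$ is a $C^1$ diffeomorphism, and $d\mu=\rho\,d\mathrm{vol}$ with $\operatorname{ess\,inf}\rho>0$.

**The quasiperiodic component.** Let $U^tf=f\circ\Phi^t$ on $L^2(\mu)$. The eigenfrequencies form a countable group $\Lambda\subset\mathbb R$. Each $\omega\in\Lambda$ has an eigenfunction $z_\omega$, unique up to a constant factor, with $U^tz_\omega=e^{i\omega t}z_\omega$ and $|z_\omega|=1$. These are an orthonormal basis of $\mathcal D$, and
$$F_{\mathcal D}=\sum_{\omega\in\Lambda}\langle z_\omega,F\rangle z_\omega .$$
We write $s_1(F)\ge s_2(F)\ge\cdots$ for the mode amplitudes $|\langle z_\omega,F\rangle|$ in decreasing order.

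Since $F_{\mathcal D}$ is an equivalence class, we call it continuous if it has a continuous representative on $X$. For real $G\in L^\infty(\mu)$ and $x\in X$, set
$$G^+(x)=\inf_{O\ni x}\operatorname*{ess\,sup}_{O}G,\qquad G^-(x)=\sup_{O\ni x}\operatorname*{ess\,inf}_{O}G,$$
with $O$ open. If $G^+(x)\ne G^-(x)$, no representative of $G$ is continuous at $x$.

**The infinite-delay operator.** For continuous $F:M\to\mathbb R^d$, let
$$d_\infty^2(x,x')=\lim_{Q\to\infty}\frac1Q\sum_{q=0}^{Q-1}\big|F(\Phi^{q\Delta t}x)-F(\Phi^{q\Delta t}x')\big|^2$$
in $L^2(\mu\times\mu)$. Given a bandwidth $\epsilon>0$, let $p$ be the multiple of $\exp(-d_\infty^2/\epsilon)$ with integral one. The integral operator $P$ with kernel $p$ is the limiting Markov operator of [1, Theorem 1]. We list its eigenvalues as $1=\lambda_1\ge\lambda_2\ge\cdots$.

Our first result is the example. Points of $\mathbb T^3$ are written $(\theta,y)\in\mathbb T^2\times\mathbb T$, and $\mathrm{pr}(\theta,y)=\theta$.

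**Theorem 1.** *Let $\varpi:[0,1]\to[0,\infty)$ be continuous and increasing, with $\varpi(0)=0$ and $r/\varpi(r)\to0$ as $r\to0$. Let $\Delta t>0$, and let $\gamma_j>0$ tend to zero. There exist a real-analytic, divergence-free vector field on $\mathbb T^3$, a vector $\alpha\in\mathbb R^2$ with rationally independent entries, and a map $\Theta:\mathbb T^3\to\mathbb T^2$, homotopic to $\mathrm{pr}$ and with modulus of continuity $O(\varpi)$, such that the following hold.*

*(i) Lebesgue measure $\mu$ is the only invariant probability measure of $\Phi^{\Delta t}$.*

*(ii) The Koopman eigenfunctions are exactly the multiples of $e(k\cdot\Theta)$, $k\in\mathbb Z^2$, with frequencies $2\pi k\cdot\alpha$.*

*(iii) For every continuous $F:\mathbb T^3\to\mathbb R$ and every $x$,*
$$F_{\mathcal D}^+(x)=\max_{\Theta(x')=\Theta(x)}F(x'),\qquad F_{\mathcal D}^-(x)=\min_{\Theta(x')=\Theta(x)}F(x').$$

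*(iv) The only Lipschitz functions in $\mathcal D$ are the constants.*

*(v) For every nonconstant Lipschitz $F:\mathbb T^3\to\mathbb R$, $\ \limsup_j\, j\,s_j(F)^2/\gamma_j=\infty$.*

Since $F_{\mathcal D}$ is an average of $F$ over the fibres of $\Theta$, the oscillation in (iii) is the largest possible.

**Corollary 2.** *The flow of Theorem 1 satisfies Assumptions 1 and 2, and has the following properties.*

*(i) $F_{\mathcal D}$ is discontinuous for every nonconstant real Lipschitz $F$. For $F(\theta,y)=\cos2\pi y$, one has $F_{\mathcal D}^\pm=\pm1$ at every point.*

*(ii) $\|F_{\mathcal D}\|_\infty=\|F\|_\infty$ for every real continuous $F$. The subspace $\mathcal D^\perp$ is nonzero, but contains no nonzero continuous function.*

*(iii) For every nonconstant Lipschitz $F:\mathbb T^3\to\mathbb R^d$ and every bandwidth, $\limsup_j j\lambda_j/\gamma_j=\infty$.*

**Remark.** With $\varpi(r)=r(1+\log(1/r))$, the eigenfunctions are Hölder of every exponent below one. With $\gamma_j=1/\log(j+1)$, the mode amplitudes of a nonconstant smooth observable lie in no $\ell^q$ with $q<2$. Since $\gamma_j$ is arbitrary, the estimate $\lambda_j=o(1/j)$ used for the Galerkin scheme in [1, Section 6] is optimal, even for analytic flows and analytic observation maps.

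The condition on $\varpi$ cannot be relaxed to allow $\varpi(r)=r$, in any dimension.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that all Koopman eigenfunctions are Lipschitz. Then $F_{\mathcal D}$ is continuous for every continuous $F$. Moreover, it is a uniform limit of finite linear combinations of eigenfunctions.*

**Physical measures.** The measure $\mu$ is physical if the sampling measures of $\Phi^{\Delta t}$ converge weakly to $\mu$ for a set of initial points of positive volume. This is the setting for data-driven approximation in [1]. It cannot replace Assumption 2 in Theorem 3.

**Theorem 4.** *There is a $C^\infty$ flow on $\mathbb T^5$ satisfying Assumption 1, with $\mu$ physical and $X$ asymptotically stable, such that every Koopman eigenfunction is the restriction to $X$ of a trigonometric monomial, while $F_{\mathcal D}$ is nowhere continuous on $X$ for a trigonometric polynomial $F$.*

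The number of frequencies and the dimension in Theorem 1 are also minimal.

**Proposition 5.** *Let Assumption 1 hold, with all eigenfunctions continuous. Then $F_{\mathcal D}$ is continuous for every continuous $F$ if either*

*(i) $\Lambda$ is cyclic; or*

*(ii) $M$ is a closed connected surface, the flow is generated by a $C^1$ vector field, and $\mu$ has a smooth positive density.*

Finally, continuity of $F_{\mathcal D}$ is used in [1, Theorem 4] to obtain continuity of $p$. The following computation shows that this conclusion survives in our examples.

**Proposition 6.** *Let Assumption 1 hold, and let $F:M\to\mathbb R^d$ be continuous. Then*
$$p(x,x')=\sum_{\omega\in\Lambda}\lambda(\omega)z_\omega(x)\overline{z_\omega(x')},\qquad \sum_\omega\lambda(\omega)<\infty,\qquad \lambda(\omega)\ge c\,|\langle z_\omega,F\rangle|^2,$$
*for some $c>0$. In particular, $\lambda_j=o(1/j)$, and $p$ is continuous whenever the eigenfunctions are.*

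**Outline of the paper.** Section 3 collects basic facts and proves Proposition 6. Section 4 sets up the space in which the example is found. Theorem 1 and Corollary 2 are proved in Section 5, Theorem 3 in Section 6, and Theorem 4 and Proposition 5 in Section 7. Section 8 contains a discussion.

## 3. Phase maps and the infinite-delay kernel

**Phase maps.** A *phase map* with frequency vector $\alpha\in\mathbb R^D$ is a continuous map $\Theta:X\to\mathbb T^D$ that sends $\mu$ to Lebesgue measure and satisfies $\Theta\circ\Phi^t=\Theta+t\alpha$. This definition does not require ergodicity.

Let $A_\Theta:L^2(\mu)\to L^2(\mathbb T^D)$ be the adjoint of $g\mapsto g\circ\Theta$. It preserves positivity and constants, and is a contraction in both $L^2$ and $L^\infty$. For bounded $g$,
$$A_\Theta\big((g\circ\Theta)f\big)=g\,A_\Theta f,\qquad A_\Theta U^tf=(A_\Theta f)(\,\cdot+t\alpha).\tag{1}$$
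The operator $E_\Theta f=(A_\Theta f)\circ\Theta$ is the conditional expectation given $\Theta$. If every eigenfunction is a multiple of some $e(k\cdot\Theta)$, then $F_{\mathcal D}=E_\Theta F$.

The next lemma is classical [15].

**Lemma 7.** *Under Assumptions 1 and 2, suppose that all eigenfunctions are continuous. Then $\Lambda$ embeds in $H^1(M;\mathbb Z)$, and $\Lambda\cong\mathbb Z^D$ for some $D\geq0$. The eigenfunctions are the multiples of $e(k\cdot\Theta)$, $k\in\mathbb Z^D$, for a phase map $\Theta$ with rationally independent frequencies. This map is Lipschitz if the eigenfunctions are.*

*Proof.* Since $\mu$ has full support, the eigenvalue equation holds everywhere. Sending $\omega$ to the homotopy class of $z_\omega$ is a homomorphism. If $z_\omega=e^{i\psi}$ with $\psi$ real and continuous, then $\psi\circ\Phi^t-\psi=\omega t$, and boundedness of $\psi$ gives $\omega=0$. Thus the homomorphism is injective, and $\Lambda$ is free of finite rank. Choose a basis $\omega_1,\dots,\omega_D$, and define $\Theta$ by $e(\Theta_i)=z_{\omega_i}$. It sends $\mu$ to Lebesgue measure because nonconstant eigenfunctions have mean zero. ∎

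**Proof of Proposition 6.** By ergodicity of $\Phi^{\Delta t}$, the numbers $e^{i\omega\Delta t}$, $\omega\in\Lambda$, are distinct. Also, $U^{\Delta t}$ has continuous spectrum on $\mathcal D^\perp$. Hence the functions $\zeta_\omega=z_\omega\otimes\bar z_\omega$ are an orthonormal basis of the invariant functions of $\Phi^{\Delta t}\times\Phi^{\Delta t}$. Put $w(\omega)=|\langle z_\omega,F\rangle|^2$, a summable function on $\Lambda$. The mean ergodic theorem gives
$$d_\infty^2=2\|F\|_2^2-2\sum_\omega w(\omega)\zeta_\omega .$$
Since $\zeta_\omega\zeta_{\omega'}=\zeta_{\omega+\omega'}$, expanding the exponential gives $p=\sum\lambda(\omega)\zeta_\omega$, with
$$\lambda=Z^{-1}\sum_{n\ge0}\frac{(2/\epsilon)^n}{n!}\,w^{*n}$$
for a constant $Z>0$. This function is summable, and the term $n=1$ gives the lower bound. The series for $p$ converges uniformly. The nonzero eigenvalues of $P$ are the nonzero $\lambda(\omega)$, and a decreasing summable sequence is $o(1/j)$. ∎

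## 4. Analytic flows with a marked phase map

In Sections 4 and 5, $\mu$ is Lebesgue measure on $\mathbb T^3$, and $(f_j)$ is a dense sequence in $C(\mathbb T^3;\mathbb R)$.

### 4.1. Choice of topology

Let $\mathcal V$ be the space of real, divergence-free vector fields on $\mathbb T^3$ that extend holomorphically to $\mathbb C^3$. It is a Fréchet space under locally uniform convergence on $\mathbb C^3$; fix a complete metric $d_{\mathcal V}$. Let $C^\varpi$ be the Banach space of maps $w:\mathbb T^3\to\mathbb R^2$ with finite norm
$$\|w\|_\varpi=\|w\|_\infty+\sup_{x\ne x'}\frac{|w(x)-w(x')|}{\varpi(\operatorname{dist}(x,x'))}.$$
It contains the Lipschitz maps, and
$$\|v_n\|_\infty\to0,\quad \sup_n\operatorname{Lip}(v_n)<\infty\quad\Longrightarrow\quad\|v_n\|_\varpi\to0.\tag{2}$$
Indeed, at distance $r\le r_0$ the difference quotient is at most $\operatorname{Lip}(v_n)\,r/\varpi(r)$, and at larger distances it is at most $2\|v_n\|_\infty/\varpi(r_0)$.

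A *model* is a triple $\xi=(V,\alpha,w)\in\mathcal V\times\mathbb R^2\times C^\varpi$ such that $\Theta=\mathrm{pr}+w$ is a phase map with frequency vector $\alpha$ for the flow of $V$. The distance between two models is
$$d_{\mathcal V}(V,V')+|\alpha-\alpha'|+\|w-w'\|_\varpi+\sum_j2^{-j}\frac{\|(A_\Theta-A_{\Theta'})f_j\|_2}{1+\|f_j\|_2}.\tag{3}$$
The last term lets a small perturbation change the conditional measures drastically, but only over a small set of phases. This is what allows extreme oscillation to coexist with continuous spectrum.

**Lemma 8.** *The space of models is complete. The flow depends continuously on the model, uniformly on bounded time intervals. For each $f\in L^2(\mu)$, both $A_\Theta f$ and $E_\Theta f$ depend continuously on the model in $L^2$.*

*Proof.* Continuous dependence of the flow is standard. Along a Cauchy sequence, $V$, $\alpha$ and $w$ converge, and the conditions defining a phase map pass to the limit. The functions $A_{\Theta_n}f_j$ converge in $L^2$. Testing against continuous functions identifies their limit as $A_\Theta f_j$. This proves completeness.

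Since the $A_\Theta$ are contractions, continuity of $A_\Theta f$ extends from the $f_j$ to all $f$. Finally, $g\circ\Theta_n\to g\circ\Theta$ in $L^2$ for continuous $g$, hence for all $g\in L^2(\mathbb T^2)$. This gives continuity of $E_\Theta f$. ∎

Let $\mathcal G$ be the group of volume-preserving diffeomorphisms of $\mathbb T^3$ whose lifts extend to biholomorphisms of $\mathbb C^3$. A model is *elementary, with conjugacy* $H\in\mathcal G$, if $V=H_*(\alpha,0)$ and $\Theta\circ H=\mathrm{pr}$. In that case,
$$A_\Theta f(\theta)=\int_{\mathbb T}f\circ H(\theta,y)\,dy.\tag{4}$$
Let $\mathcal X$ be the closure of the set of elementary models. It is a nonempty complete metric space.

### 4.2. Perturbations of elementary models

Fix an elementary model $\xi=(V,\alpha,w)$ with conjugacy $H$. All trigonometric polynomials below are real.

**Lemma 9.** *For every $\alpha'\in\mathbb R^2$ and every trigonometric polynomial $c$ on $\mathbb T^2$, the model $\big(H_*(\alpha',c(\theta)),\alpha',w\big)$ belongs to $\mathcal X$.*

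*Proof.* Suppose first that $\alpha'$ has rationally independent entries and that $\int c=l\cdot\alpha'$ for some $l\in\mathbb Z^2$. Solve $\alpha'\cdot\nabla\tau=c-\int c$ with a trigonometric polynomial $\tau$. The map $S(\theta,y)=(\theta,y+l\cdot\theta+\tau(\theta))$ lies in $\mathcal G$, preserves $\mathrm{pr}$, and sends $(\alpha',0)$ to $(\alpha',c)$. The model is therefore elementary, with conjugacy $H\circ S$.

For such $\alpha'$, the numbers $l\cdot\alpha'$ are dense in $\mathbb R$. The general case follows by perturbing $\alpha'$ and the constant term of $c$. ∎

Choose nonzero vectors $\alpha_n\to\alpha$ and primitive vectors $k_n\in\mathbb Z^2$ with
$$k_n\cdot\alpha_n=0,\qquad |k_n|\to\infty.\tag{5}$$
For continuous $G$ on $\mathbb T^2\times\mathbb T$,
$$\int G(\theta,k_n\cdot\theta)\,d\theta\longrightarrow\iint G(\theta,u)\,d\theta\,du,\tag{6}$$
as one checks on characters.

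Given trigonometric polynomials $a,b$ on $\mathbb T$, define
$$g_n(\theta,y)=\Big(\theta+a(y)\frac{k_n}{|k_n|^2},\ y+b\big(k_n\cdot\theta+a(y)\big)\Big).$$
This is a composition of two shears in $\mathcal G$. Let $\xi_n(a,b)$ be the elementary model with conjugacy $H\circ g_n$, frequency vector $\alpha_n$, and phase map $\Theta_n=\mathrm{pr}+w+v_n\circ H^{-1}$, where
$$v_n(\theta,y)=-a\big(y-b(k_n\cdot\theta)\big)\frac{k_n}{|k_n|^2}.$$
For continuous $f$, put
$$\Gamma_f(\theta,u)=\int_{\mathbb T}f\circ H\big(\theta,\ y+b(u+a(y))\big)\,dy .$$

**Lemma 10.** *(i) For continuous $f$, $\ A_{\Theta_n}f(\theta)-\Gamma_f(\theta,k_n\cdot\theta)\to0$ uniformly in $\theta$.*

*(ii) For every neighbourhood $\mathcal N$ of $\xi$, there is $\delta>0$ such that, for any $a$ and any $b$ with $\|b\|_{L^1}<\delta$, one has $\xi_n(a,b)\in\mathcal N$ for all large $n$.*

*Proof.* Claim (i) follows from (4) and uniform continuity of $f\circ H$.

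By (5), $g_n$ commutes with translation along $(\alpha_n,0)$. The new vector field is therefore $H_*(\alpha_n,0)$, which tends to $V$. Moreover,
$$\|v_n\|_\infty\le\|a\|_\infty/|k_n|,\qquad \operatorname{Lip}(v_n)\le\|a'\|_\infty(1+\|b'\|_\infty),$$
so $v_n\circ H^{-1}\to0$ in $C^\varpi$ by (2).

For the last term of (3), use Claim (i), then (6), then Jensen's inequality and the substitution $u\mapsto u-a(y)$:
$$\lim_n\|A_{\Theta_n}f-A_\Theta f\|_2^2=\iint|\Gamma_f-A_\Theta f|^2\le\iiint\big|f\circ H(\theta,y+b(u))-f\circ H(\theta,y)\big|^2\,d\theta\,dy\,du .$$
The right side does not depend on $a$, and tends to zero with $\|b\|_{L^1}$. Since the tail of the series in (3) is uniformly small, Claim (ii) follows. ∎

## 5. Proof of Theorem 1 and Corollary 2

We define countably many open dense subsets of $\mathcal X$. By Baire's theorem they have a common point, and we show that any such point satisfies Theorem 1. To prove density, it suffices to approximate an elementary model $\xi$ with conjugacy $H$.

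**Step 1. Unique ergodicity.** For $j,m\ge1$, consider the models for which
$$\Big\|\frac1N\sum_{n=0}^{N-1}f_j\circ\Phi^{n\Delta t}-\int f_j\,d\mu\Big\|_\infty<\frac1m\quad\text{for some }N.$$
This set is open. By Lemma 9, $\xi$ is a limit in $\mathcal X$ of models with vector field $H_*(\alpha',\beta)$, where $1,\alpha_1'\Delta t,\alpha_2'\Delta t,\beta\Delta t$ are rationally independent. These belong to the set by Weyl's equidistribution theorem, so the set is dense.

On the intersection of these sets, every $\Phi^{\Delta t}$-invariant probability measure agrees with $\mu$ on each $f_j$. This proves Claim (i). The linear flow with velocity $\alpha$ is then a factor of an ergodic flow, so $\alpha$ has rationally independent entries.

**Step 2. Absence of other eigenfunctions.** Let $\sigma_f$ be the spectral measure of $f$ for the flow, and put $\hat f_l=\langle e(l\cdot\Theta),f\rangle$. Define
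$$W(f)=\sum_{\omega}\sigma_f(\{\omega\})^2,\qquad R(f)=\sum_{l\in\mathbb Z^2}|\hat f_l|^4 .$$
By the spectral theorem,
$$\frac1{T^2}\int_0^T\!\!\int_0^T|\langle U^sf,U^tf\rangle|^2\,ds\,dt=\iint\Big|\frac1T\int_0^Te^{it(\omega-\omega')}dt\Big|^2d\sigma_f(\omega)\,d\sigma_f(\omega').$$
The left side is continuous on $\mathcal X$. The right side is at least $W(f)$, and tends to it as $T\to\infty$. Hence $W(f)$ is upper semicontinuous. The $\hat f_l$ are the Fourier coefficients of $A_\Theta f$, so $R(f)$ is continuous. The sets $\{W(f_j)-R(f_j)<1/m\}$ are therefore open.

For density, apply Lemma 9 with $\alpha_n$ from (5) and $c_n(\theta)=\delta_n\cos(2\pi k_n\cdot\theta)$. Take $\delta_n>0$ so small that these models tend to $\xi$. They all have the same phase map, and hence the same $\hat f_l$. In the coordinates given by $H$,
$$U^te(l\cdot\theta+ry)=e\big(t(l\cdot\alpha_n+rc_n(\theta))\big)\,e(l\cdot\theta+ry).$$
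For $r\ne0$, this character has a nonatomic spectral measure, because the level sets of $c_n$ are null. For $r=0$ it is an eigenfunction, and $l,l'$ give the same frequency exactly when $l-l'\in\mathbb Zk_n$. Thus
$$W(f)-R(f)=\sum_{l-l'\in\mathbb Zk_n\setminus\{0\}}|\hat f_l|^2|\hat f_{l'}|^2\le2\|f\|_2^2\sum_{|l|\ge|k_n|/2}|\hat f_l|^2\longrightarrow0 .$$

Now take a model in all the sets of Steps 1 and 2. Its eigenvalues are simple. So $W(f_j)-R(f_j)$ is the sum of $|\langle z_\omega,f_j\rangle|^4$ over the eigenfrequencies not of the form $2\pi l\cdot\alpha$. This sum vanishes for every $j$, so there are no such frequencies. Claim (ii) follows, and $F_{\mathcal D}=E_\Theta F$.

**Step 3. Concentration of conditional measures.** Consider open balls $B\subset\mathbb T^3$ with rational centre and rational radius below $1/4$. Let $2B$ be the concentric ball of twice the radius. Fix a continuous $\chi_B:\mathbb T^3\to[0,1]$ equal to one on $\bar B$ and zero outside $2B$.

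Given two such balls $B,B'$ and $m\ge1$, consider the models satisfying
$$\Theta(\bar B)\cap\Theta(\bar B')=\emptyset\qquad\text{or}\qquad\int_{2B}\big(E_\Theta\chi_{B'}-1+1/m\big)_+\,d\mu>0.\tag{7}$$
Both conditions are open, by Lemma 8 and compactness.

To prove density, suppose that the first condition fails for $\xi$. Then $H(\theta_0,y_0)\in\bar B'$ and $H(\theta_0,y_1)\in\bar B$ for some $\theta_0\in\mathbb T^2$ and $y_0,y_1\in[0,1)$. For $0<\eta<1/(4m)$, choose continuous functions $a_0,b_0$ on $\mathbb T$ such that
$$a_0(y)=\eta y\ \text{ on }[0,1-\eta],\qquad b_0(u)=y_0-u/\eta\ \text{ on }[0,\eta],$$
with $|b_0|\le1$ and $b_0=0$ outside $[-\eta,2\eta]$. Then $\|b_0\|_{L^1}\le3\eta$, and
$$y+b_0(a_0(y))=y_0\qquad\text{for }0\le y\le1-\eta .$$
Uniform approximation gives trigonometric polynomials $a,b$ with $\|b\|_{L^1}<4\eta$ and $\Gamma_{\chi_{B'}}(\theta_0,0)>1-2\eta$. By Lemma 10(ii), $\xi_n(a,b)$ is as close to $\xi$ as we wish if $\eta$ is small and then $n$ is large.

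Choose $\theta_n\to\theta_0$ with $k_n\cdot\theta_n=0$ in $\mathbb T$. The circle map $y\mapsto y+b(a(y))$ has degree one, so it sends some $y_*$ to $y_1$. The points $x_n=H(g_n(\theta_n,y_*))$ tend to $H(\theta_0,y_1)\in2B$, and $\Theta_n(x_n)=\theta_n$. By Lemma 10(i),
$$E_{\Theta_n}\chi_{B'}(x_n)\longrightarrow\Gamma_{\chi_{B'}}(\theta_0,0)>1-1/m .$$
Since $E_{\Theta_n}\chi_{B'}$ is continuous by (4), the second condition in (7) holds for large $n$. This proves density.

Now take a model in all the sets so far. Let $\Theta(x)=\Theta(x')$, let $O$ be a neighbourhood of $x$, and let $\eta>0$. Choose $B\ni x$ with $2B\subset O$, and $B'\ni x'$ with $F\ge F(x')-\eta$ on $2B'$. Then, everywhere,
$$F\ge F(x')-\eta-2\|F\|_\infty(1-\chi_{B'}).$$
Apply $E_\Theta$, and use the second condition in (7) for every $m$. This gives $\operatorname{ess\,sup}_OF_{\mathcal D}\ge F(x')-\eta$. Hence $F_{\mathcal D}^+(x)\ge F(x')$.

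Conversely, suppose that $F<c$ on the fibre through $x$. By compactness, $F<c$ on $\Theta^{-1}(O')$ for a neighbourhood $O'$ of $\Theta(x)$. By (1), $F_{\mathcal D}\le c$ almost everywhere on that set. This proves the first formula of Claim (iii). The second follows by considering $-F$.

**Step 4. Lipschitz functions in $\mathcal D$.** Let $\mathcal K_m$ be the set of real functions with
$$\|F\|_\infty\le m,\qquad\operatorname{Lip}(F)\le m,\qquad\max F-\min F\ge1/m .$$
It is compact in $C(\mathbb T^3)$. Every nonconstant real Lipschitz function lies in $\mathcal K_m$ for all large $m$. Let $\mathcal O_m$ be the set of models such that $E_\Theta F\ne F$ for all $F\in\mathcal K_m$. It is open by compactness and Lemma 8.

For density, put $K=m^2\operatorname{Lip}(H)$ and
$$c_n(y)=\frac Kn(\cos2\pi ny,\ \sin2\pi ny).$$
Replace $H$ by $H_n(\theta,y)=H(\theta+c_n(y),y)$, keeping $\alpha$ fixed. The vector field is unchanged, and the new phase map satisfies $\Theta_n\circ H(\theta,y)=\theta-c_n(y)$. By (2) and (4), these elementary models tend to $\xi$.

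Suppose that $E_{\Theta_n}F=F$ for some $F\in\mathcal K_m$. Then $F\circ H(\theta,y)=G(\theta-c_n(y))$ with $G$ Lipschitz. Let $G$ be differentiable at $\theta$, and fix $y_*$. Differentiating $y\mapsto F\circ H(\theta+c_n(y_*),y)$ at $y_*$ gives
$$|\nabla G(\theta)\cdot c_n'(y_*)|\le m\operatorname{Lip}(H).$$
As $y_*$ varies, $c_n'(y_*)$ describes a circle of radius $2\pi K$. Thus $|\nabla G|\le1/(2\pi m)$ almost everywhere, contradicting $\max F-\min F\ge1/m$.

The elementary models in $\mathcal O_m$ are therefore dense. Claim (iv) follows by taking real and imaginary parts.

**Step 5. Slow decay of the modes.** For any model, let $s_j(F)$ denote the $j$-th largest modulus of a Fourier coefficient of $A_\Theta F$. When Claim (ii) holds, this agrees with the earlier definition. Let $\mathcal S_m$ be the set of models such that every $F\in\mathcal K_m$ satisfies
$$\sqrt j\,s_j(F)>\gamma_j^{1/4}\quad\text{for some }j\ge m.\tag{8}$$
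Each $s_j(F)$ is jointly continuous in the model and $F$, so $\mathcal S_m$ is open. Membership in every $\mathcal S_m$ implies Claim (v).

By Step 4, it suffices to approximate an elementary $\xi\in\mathcal O_m$. Fix a neighbourhood of $\xi$, and take $\delta$ from Lemma 10(ii). Let $F_{l,r}$ be the coefficient of $e(l\cdot\theta+ry)$ in $F\circ H$. Every $F\in\mathcal K_m$ has a nonzero coefficient with $r\ne0$. By compactness, there is a finite set $I\subset\mathbb Z^2\times(\mathbb Z\setminus\{0\})$ such that $\max_I|F_{l,r}|$ is bounded away from zero on $\mathcal K_m$.

Let $r_0=\max_I|r|$ and $\psi(y)=t\sum_{r=1}^{r_0}\cos2\pi ry$. For $0<|r|\le r_0$,
$$\beta_r:=\int e\big(r(y+\psi(y))\big)\,dy=\pi irt+O(t^2).$$
Fix $t>0$ so small that $\|\psi\|_\infty<\delta$ and these numbers are nonzero. Then, for some $c>0$,
$$\max_{(l,r)\in I}|\beta_rF_{l,r}|\ge3c\qquad\text{for all }F\in\mathcal K_m.\tag{9}$$
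Below, constants may depend on $m,H,I,\psi$, but not on $F$ or the integers $L,n,J$.

*The perturbation.* For an integer $L\geq1$, the formula $\varphi(u)=L^2u+Lu^2$, $0\le u\le1$, defines a Lipschitz map $\mathbb T\to\mathbb T$. Its degree is $L^2+L$, and its derivative lies between $L^2$ and $L^2+2L$. It therefore sends Lebesgue measure to a measure with density $1+O(1/L)$. For $0\le y<1$, it also satisfies
$$\varphi(u+y/L^2)=\varphi(u)+y+O(1/L)\pmod 1.$$
Approximate the function $y/L^2$ in $L^1$ by a trigonometric polynomial $a$. Approximate the Lipschitz function $\psi\circ\varphi$ uniformly by a trigonometric polynomial $b$. We can arrange that $\|b\|_\infty<\delta$ and
$$\iint\big|b(u+a(y))-\psi(y+\varphi(u))\big|\,du\,dy=O(1/L).$$
For $(l,r)\in I$, it follows that
$$\begin{aligned}\iint e(-l\cdot\theta+r\varphi(u))\,\Gamma_F(\theta,u)\,d\theta\,du&=\iiint e(-l\cdot\theta+rv)\,F\circ H\big(\theta,y+\psi(y+v)\big)\,d\theta\,dy\,dv+O(1/L)\\&=\beta_rF_{l,r}+O(1/L).\end{aligned}$$
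For the last equality, substitute $y'=y+v$ and integrate first in $\theta$ and $v$.

Set $\chi_n^{l,r}(\theta)=e(l\cdot\theta-r\varphi(k_n\cdot\theta))$. By Lemma 10(i) and (6), $\langle\chi_n^{l,r},A_{\Theta_n}F\rangle$ tends to the integral just computed. The convergence is uniform on the compact set $\mathcal K_m$, since these functionals of $F$ have norm at most one. By (9), for large $L$ and then large $n$,
$$\max_{(l,r)\in I}\big|\langle\chi_n^{l,r},A_{\Theta_n}F\rangle\big|\ge c\qquad\text{for all }F\in\mathcal K_m.\tag{10}$$

*The test functions.* The nonzero Fourier coefficients of $\chi_n^{l,r}$ are those of the periodic function $q(u)=e(-rLu^2)$, $0\le u\le 1$, placed at distinct frequencies. Let $d_1\ge d_2\ge\cdots$ be their moduli. Boundedness of the Fresnel integrals gives $d_j\le CL^{-1/2}$.

Parseval's identity for $q'$ gives $\sum_\nu\nu^2|\hat q(\nu)|^2\le4r^2L^2$. The squares of $j$ distinct integers sum to at least $(j^3-j)/12$, so also $d_j\le CLj^{-3/2}$. Using the first bound for $j\le L$ and the second for $j>L$, we obtain $\sum_jd_j/\sqrt j\le C$.

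If (8) failed for some $F\in\mathcal K_m$ in the model $\xi_n(a,b)$, then (10) and the rearrangement inequality would give, for any $J\ge m$,
$$c\le\sum_jd_js_j(F)\le CmJL^{-1/2}+C\sup_{j\ge J}\gamma_j^{1/4}.$$
This is false if $J$, and then $L$, are chosen large enough. For such $L$ and all large $n$, the model $\xi_n(a,b)$ lies both in $\mathcal S_m$ and in the prescribed neighbourhood. This completes the proof of Theorem 1. ∎

**Proof of Corollary 2.** If $F_{\mathcal D}$ has a continuous representative $G$, Theorem 1(iii) shows that $G(x)$ is both the maximum and the minimum of $F$ on the fibre through $x$. Hence $F=G\in\mathcal D$. By Theorem 1(iv), a Lipschitz $F$ is then constant. The restriction of $\Theta$ to each torus $\mathbb T^2\times\{y\}$ has degree one and is onto. Every fibre thus meets every such torus, which gives the assertion about $\cos2\pi y$.

For Claim (ii), apply Theorem 1(iii) at a maximum point of $|F|$. It follows that the real and imaginary parts of a continuous function in $\mathcal D^\perp$ vanish. Yet $\mathcal D^\perp\ne\{0\}$, because $\cos2\pi y\notin\mathcal D$.

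For Claim (iii), choose a nonconstant component $F_i$. Proposition 6 gives $\lambda_j\ge c\,s_j(F_i)^2$, and Theorem 1(v) applies. ∎

## 6. Proof of Theorem 3

Let $\Theta:M\to\mathbb T^D$ be the Lipschitz phase map from Lemma 7, and write $A=A_\Theta$. We may assume $D\ge1$. It suffices to show that $AF$ is continuous, since its Fejér means then converge uniformly. We first find a class of weights $h$ for which $A(Fh)$ is continuous, and then use the dynamics to approximate the weight $1$.

By Rademacher's theorem, the form $\Omega=d\Theta_1\wedge\cdots\wedge d\Theta_D$ is defined almost everywhere and bounded. For each $t$, the chain rule gives
$$d\Theta(\Phi^tx)\circ d\Phi^t(x)=d\Theta(x)\quad\text{for a.e. }x.\tag{11}$$
By ergodicity, the range of $d\Theta(x)$ is almost everywhere a fixed subspace of $\mathbb R^D$. If that subspace were proper, a local lift of $\Theta$ would map a ball into a hyperplane. This is impossible, because the ball has positive measure and $\Theta$ sends $\mu$ to Lebesgue measure. Thus $\Omega\ne0$ almost everywhere.

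Define
$$\mathcal C=\big\{\Omega(N)/\rho:\ N\text{ is a continuous section of }\textstyle\bigwedge^DTM\big\}.$$
This is a nonzero real subspace of $L^\infty(\mu)$, closed under multiplication by real continuous functions. It is also invariant under each $U^t$. This follows from (11) and the identity $(\rho\circ\Phi^t)\operatorname{Jac}\Phi^t=\rho$, since $d\Phi^t$ is continuous.

**Lemma 11.** *For every $h\in\mathcal C$, the function $Ah$ is continuous.*

*Proof.* Since $A$ is a contraction in $L^\infty$, we may assume that $N$ is smooth. By a partition of unity, we may further assume that
$$h\,d\mu=f\,J(\Theta_1,\dots,\Theta_D)\,dx$$
in a coordinate ball. Here $f$ is smooth and compactly supported, $\Theta$ has been lifted to $\mathbb R^D$, and $J$ is the Jacobian determinant in $D$ chosen coordinates.

For Lipschitz functions $u_1,\dots,u_D$, one of which has compact support in the ball, $\int J(u_1,\dots,u_D)\,dx=0$. For smooth functions this is Stokes' theorem. The general case follows by mollification and dominated convergence.

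Let $\psi\in C^\infty(\mathbb T^D)$. Apply the identity with $u_i=f\,(\psi\circ\Theta)$ and $u_j=\Theta_j$ for $j\ne i$. It gives
$$\int_{\mathbb T^D}\partial_i\psi\,Ah\,d\theta=\int(\partial_i\psi\circ\Theta)\,f\,J(\Theta)\,dx=-\int(\psi\circ\Theta)\,J(\Theta_1,\dots,f,\dots,\Theta_D)\,dx,$$
with $f$ in the $i$-th place. Since $\rho$ is bounded below, the last integral has modulus at most $C\int|\psi\circ\Theta|\,d\mu=C\|\psi\|_{L^1}$. The distributional gradient of $Ah$ is therefore bounded, so $Ah$ is Lipschitz. ∎

**Lemma 12.** *For every $\eta\in(0,1)$, there is $h_*\in\mathcal C$ with $h_*\le1$ and $\|A(1-h_*)\|_\infty\le4\eta$.*

*Proof.* Choose $h_0\in\mathcal C$ with $\|h_0\|_\infty=1$. After a change of sign if necessary, $S=\{h_0>1-\eta\}$ has positive measure. By ergodicity, finitely many sets $\Phi^{-t_j}S$ cover a set of measure greater than $1-\eta$. By regularity of $\mu$, there are disjoint compact sets $K_j\subset\Phi^{-t_j}S$ of total measure greater than $1-\eta$.

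Choose continuous $\phi_j:M\to[0,1]$ with disjoint supports and $\phi_j=1$ on $K_j$. Then $h=\sum_j\phi_jU^{t_j}h_0$ belongs to $\mathcal C$, satisfies $|h|\le1$, and exceeds $1-\eta$ on $\bigcup K_j$. Hence $\int(1-h)\,d\mu\le3\eta$.

By Lemma 11, $A(1-h)=1-Ah$ is continuous. It is therefore less than $4\eta$ on a nonempty open set $O\subset\mathbb T^D$. The linear flow with velocity $\alpha$ is minimal, so finitely many sets $O-\tau_i\alpha$ cover $\mathbb T^D$. Let $(\psi_i)$ be a continuous partition of unity subordinate to this cover, and set
$$h_*=\sum_i(\psi_i\circ\Theta)\,U^{\tau_i}h\in\mathcal C .$$
Then $h_*\le1$, and (1) gives
$$0\le A(1-h_*)=\sum_i\psi_i\,\big(A(1-h)\big)(\,\cdot+\tau_i\alpha)\le4\eta .\qquad∎$$

To finish, let $F$ be real and continuous. Then $Fh_*\in\mathcal C$, so $A(Fh_*)$ is continuous. Since $A$ preserves positivity and $1-h_*\ge0$,
$$|AF-A(Fh_*)|\le\|F\|_\infty\,A(1-h_*)\le4\eta\|F\|_\infty .$$
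Thus $AF$ is an $L^\infty$ limit of continuous functions. This proves Theorem 3. ∎

## 7. Proof of Theorem 4 and Proposition 5

**Proof of Theorem 4.** Take the vector field $V$, and $\alpha$ and $\Theta$, from Theorem 1. Let $X\subset\mathbb T^3\times\mathbb T^2$ be the graph of $\Theta$, and let $\mu$ now be the lift of Lebesgue measure to $X$. On the open set
$$\mathcal T=\{(x,\vartheta):\operatorname{dist}(\vartheta,\Theta(x))<1/4\},$$
the difference $v=\vartheta-\Theta(x)$ is a continuous function with values in $\mathbb R^2$.

Cover $\mathcal T\setminus X$ by countably many balls $B_i\subset\mathcal T\setminus X$, each with a constant vector $v_i$ such that $v_i\cdot v<0$ on $B_i$. Choose smooth $\phi_i\ge0$, positive exactly on $B_i$. For sufficiently small $c_i>0$, the series $Y=\sum c_i\phi_iv_i$ converges in $C^\infty$. It vanishes on $X$, and $Y\cdot v<0$ on $\mathcal T\setminus X$. Consider the flow
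$$\dot x=V(x),\qquad\dot\vartheta=\alpha+Y(x,\vartheta).$$

Along orbits in $\mathcal T$ we have $\dot v=Y$, because $\Theta(x(t))$ moves with velocity $\alpha$. Thus $|v|$ decreases. It tends to zero, since $Y\cdot v$ is bounded away from zero on each compact shell $r_1\le|v|\le r_2$ with $0<r_1\le r_2<1/4$. Hence $X$ is asymptotically stable.

For an orbit starting in $\mathcal T$, every limit of sampling measures is $\Phi^{\Delta t}$-invariant and supported on $X$. By Theorem 1(i), it equals $\mu$, so $\mu$ is physical. The projection $X\to\mathbb T^3$ is a topological conjugacy. The eigenfunctions are therefore the multiples of $e(k\cdot\vartheta)|_X$. For $F=\cos2\pi y$, where $x=(\theta,y)$, Corollary 2(i) gives $F_{\mathcal D}^\pm=\pm1$ throughout $X$. ∎

**Proof of Proposition 5.** (i) This is essentially the observation that the flow transports the conditional measures of a single phase; compare [4, Theorem 3]. The case $\Lambda=\{0\}$ is trivial. Otherwise, a generating eigenfunction gives a phase map $\Theta:X\to\mathbb T$ with $\alpha\ne0$, and $F_{\mathcal D}=G\circ\Theta$ for $G=A_\Theta F$. By (1),
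$$\|G(\cdot+t\alpha)-G\|_\infty\le\|U^tF-F\|_\infty\to0\quad\text{as }t\to0 .$$
So $G$ is the $L^\infty$ limit of its mollifications, and is continuous.

(ii) By (i) and Lemma 7, we may assume $D\ge2$. The vector field $V$ then has no zeros, and $H^1(M;\mathbb Z)$ has rank at least two. Hence $M$ is a torus and $D=2$. Regard $\mu$ as an area form. The one-form $\iota_V\mu$ is closed and nowhere zero, so it is not exact.

The asymptotic cycle of $\mu$ [15] is the linear functional on $H^1(M;\mathbb R)$ that gives the mean rate of winding along orbits. It sends $[\Theta_i]$ to $\alpha_i$ and $[\iota_V\mu]$ to zero. Its kernel is thus spanned by $[\iota_V\mu]$.

Choose $\nu\ne0$ orthogonal to $\alpha$. On the universal cover, let $\tilde\Theta$ lift $\Theta$, and let $u$ be a primitive of $\iota_V\mu$. For some $c$, the function $\nu\cdot\tilde\Theta-cu$ descends to a continuous invariant function on $M$, and so is constant. Here $c\ne0$, because $\Theta$ is onto.

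In a flow box, $\nu\cdot\tilde\Theta$ therefore separates the local orbits, while $\alpha\cdot\tilde\Theta$ increases strictly along each of them. Thus $\Theta$ is locally injective. By invariance of domain and compactness, it is a finite covering. The flow is then conjugate to an irrational linear flow on a finite cover of $\mathbb T^2$. Its spectrum is pure point, and $F_{\mathcal D}=F$. ∎

## 8. Discussion

**Consequences for kernel methods.** Our examples leave the $L^2$ convergence results of [1] intact, and by Proposition 6 the limiting kernel remains continuous. What fails is uniform reconstruction. For the flow of Theorem 1 and $F=\cos2\pi y$, every continuous function $G$ satisfies $\|F_{\mathcal D}-G\|_\infty\ge1$. In this norm, no continuous estimate of $F_{\mathcal D}$ improves on the zero function, however many samples, delays or modes are used.

**Limitations.** The category argument gives no explicit vector field, and does not allow the frequency vector to be prescribed. We do not know whether an analytic conservative counterexample exists with Diophantine frequencies. Theorem 3 is qualitative, since its proof gives no modulus of continuity for $F_{\mathcal D}$.
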